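# Private Max-Sum Diversification over Matroids with Near-Optimal Error and Near-Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-sum diversification (MSD) asks for a feasible set that maximizes a monotone submodular function plus the sum of its pairwise distances. Zadicario and Milo gave the first differentially private algorithms for this problem. For a rank-$k$ matroid on $n$ items and an objective of sensitivity $\Delta$, they obtain a $(1/2-\gamma)$-approximation with additive error $\tilde O(\Delta k^{3/2}/\varepsilon)$, using $\tilde O(nk)$ oracle calls.

Under the same assumptions on the objective, and for every fixed $\gamma$, we obtain the same ratio with error $\tilde O(\Delta k/\varepsilon)$ and $O(n\log^2k)$ expected calls. This error is optimal up to logarithmic factors. For decomposable objectives we achieve pure privacy and the optimal error $O(\Delta k\log(en/k)/\varepsilon)$, using $O(n\log k)$ calls for any matroid and $O(n)$ calls for a cardinality constraint. This answers two of their open questions.

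## 1 Introduction

A useful summary of a dataset contains items that are relevant and that differ from one another. Max-sum diversification [4] expresses this by the objective
$$\phi(S)=f(S)+\lambda\sum_{\{u,v\}\subseteq S}d(u,v),$$
where $f$ is monotone submodular and $d$ is a pseudometric. Feasibility is described by a matroid. For example, a retailer may want to display products that reach many customers, are mutually dissimilar, and respect a quota for each price range. Such an objective is computed from personal records, so the selection should be differentially private (DP).

Zadicario and Milo [19] introduced DP MSD. Their error is nearly optimal when the objective is *decomposable*, that is, a sum of bounded per-record terms, and the constraint is a cardinality bound. If either assumption is dropped, they pay for each selection separately by composition, and their error exceeds the known lower bounds by about $\sqrt k$. They ask whether decomposability can be exploited under matroid constraints. They also ask whether linearly many oracle calls suffice for ratio $1/2-\gamma$ under a cardinality constraint.

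We answer both questions positively. Our main result goes further: the factor $\sqrt k$ can be removed with neither assumption.

### 1.1 Our Results

**Table 1.** All rows have expected approximation ratio $1/2-\gamma$. Constants and factors polynomial in $1/\gamma$ are omitted. The error is in units of $\Delta/\varepsilon$.

| Constraint | Objective | Privacy | Additive error | Oracle calls | Reference |
|---|---|---|---|---|---|
| Matroid | sensitive | $(\varepsilon,\delta)$ | $k\log n\sqrt{k\log k\,\log(1/\delta)}$ | $nk\log k$ | DP-SLS [19] |
| Matroid | sensitive | $(\varepsilon,\delta)$ | $k\log n\sqrt{\log(n/\delta)\log(1/\delta)}$ | $n\log^2k$, expected | **Theorem 7.1** |
| Matroid | decomposable | $\varepsilon$ | $k\log(en/k)$ | $n\log k$ | **Theorem 6.1** |
| Cardinality | decomposable | $(\varepsilon,\delta)$ | $k\log n\log(1/\delta)$ | $n\log k$ | DP-NOSG [19] |
| Cardinality | decomposable | $\varepsilon$ | $k\log(en/k)$ | $n$ | **Theorem 6.1** |

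**Local search in few passes.** Our algorithms delete a small random fraction of the current base and refill it using decreasing thresholds. A number of passes that depends only on $\gamma$ gives ratio $1/2-\gamma$ (Section 5). The algorithms query only the sum $\phi$. This matters because a sensitivity bound on $\phi$ does not give the same bound on its two parts.

**Decomposable objectives.** Each refill only adds elements, so the influence of one record telescopes within a pass. Together with the subsampling method of Ghazi et al. [11], this gives pure privacy and optimal error (Section 6).

**General objectives.** Without decomposability, one record can shift every marginal gain at every step. We therefore measure gains against a random half of the recently accepted elements. We prove that the total squared shift in a round, weighted by the selection rates, is then $O(\Delta^2)$ with exponential tails, however many elements the round accepts (Section 7).

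## 2 Related Work

**Non-private diversification and submodular maximization.** Borodin et al. [4] obtained ratio $1/2$ for MSD by greedy selection and by local search. Decreasing thresholds are due to Badanidiyuru and Vondrák [2], lazy evaluation to Minoux [14], and sampled greedy steps to [6, 15]. Ganz Rozenman et al. [10] maximize submodular functions by random exchanges.

The closest work to Section 5 is Terao's protected local search [18], a non-private algorithm for submodular maximization with nearly linear query complexity. It also evaluates gains against the old base together with the inserted elements. The proof of our Lemma 5.4 uses the same protect-or-exchange bookkeeping, with coin flips in place of comparisons of losses. The coins are revealed as in the sampling lemma of Karger, Klein and Tarjan [13].

**DP submodular maximization.** Gupta et al. [12] introduced the telescoping privacy argument for decomposable functions, and Chaturvedi et al. [8] extended it to continuous greedy over matroids. Ghazi et al. [11] obtained pure privacy with error $O_\gamma(\Delta k\log n/\varepsilon)$ in these settings. Section 6 uses their noisy threshold test and their subsampling reduction. Mitrovic et al. [16] treat general low-sensitivity functions by composition, and knapsack constraints are studied in [20]. These results require submodularity, which the MSD objective lacks.

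**Leave-one-out bounds.** Aden-Ali et al. [1] turn leave-one-out bounds into high-probability bounds by averaging over prefixes and combining a forward and a reverse martingale. Lemma 7.3 adapts this idea to a constrained greedy process, whose accepted elements are not independent samples.

**Hardness and lower bounds.** Improving the ratio $1/2$ by a constant is hard under the planted clique assumption [4]. Under pure privacy, error $\Omega(\Delta k\log(n/k)/\varepsilon)$ is necessary even for decomposable functions [12]. Appendix C checks that this remains true at our approximation ratio. Under $(\varepsilon,\delta)$-DP, ratio $c$ requires error $\Omega(c\Delta k\log(\varepsilon/\delta)/\varepsilon)$ when $n\ge k(e^\varepsilon-1)/\delta$ and $c\ge4\delta/(e^\varepsilon-1)$ [7].

## 3 Preliminaries

**Notation.** Let $(V,\mathcal I)$ be a loopless matroid of rank $k$, with $|V|=n$. For a set function $g$, put $g(u\mid X)=g(X+u)-g(X)$. For a pseudometric $d$, let $d(X)$ be the sum over unordered pairs in $X$. We also write $d(u,X)=\sum_{v\in X}d(u,v)$ and $d(X,Y)=\sum_{u\in X}d(u,Y)$, allowing overlaps.

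**Complexity model.** We count calls to a value oracle and an independence oracle. Real arithmetic and sampling from standard distributions are exact. The notation $O_\gamma$ hides factors polynomial in $1/\gamma$.

**Differential privacy.** Two datasets are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all neighbors $D,D'$ and all events $E$. It is $\varepsilon$-DP if $\delta=0$. A sufficient condition is that, for all neighbors, the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$ under $D$ [9].

We write $\mathrm{Lap}(b)$ for Laplace noise of scale $b$. Choosing among $s$ candidates with probability proportional to $e^{\eta\cdot\text{score}}$ gives expected score at least the maximum minus $(\ln s)/\eta$ [3].

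**Theorem 3.1** ([11, Corollary 3.2]). *Suppose $\Pr[\mathcal A(D+x)\in E]\le2\Pr[\mathcal A(D)\in E]$ for all $D$, $x$ and $E$. Keep each record independently with probability $1-e^{-\varepsilon'}$ and run $\mathcal A$ on the sample. The result is $\varepsilon'$-DP with respect to adding or removing a record, and hence $2\varepsilon'$-DP with respect to replacement.*

**Jump processes.** Suppose events of finitely many types $u$ occur over a bounded time interval, at bounded predictable rates $r_t(u)$. Let $\psi_t(u)$ be bounded and predictable. We use three standard facts [5].

- **(J1)** $\mathbb E\sum_{\text{events}}\psi=\mathbb E\int\sum_ur\psi\,dt$.
- **(J2)** $\mathbb E\exp\big(\sum_{\text{events}}\psi-\int\sum_ur(e^\psi-1)\,dt\big)=1$.
- **(J3)** The log-likelihood ratio against rates $r'$ with the same support is $\sum_{\text{events}}\ln(r/r')-\int\sum_u(r-r')\,dt$.

## 4 Problem Formulation

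We absorb $\lambda$ into $d$. An *MSD objective* is a function $\phi(X)=f(X)+d(X)$, where $f$ is non-negative, monotone and submodular, and $d$ is a pseudometric.

**Definition 4.1.** In DP MSD the matroid is public, and each dataset $D$ determines an MSD objective $\phi_D$. Both $f$ and $d$ may depend on $D$.

- The objective is *$\Delta$-sensitive* if $|\phi_D(X)-\phi_{D'}(X)|\le\Delta$ for all neighbors and all $|X|\le2k$.
- It is *$\Delta$-decomposable* if $\phi_D=\sum_{x\in D}\phi_x$, where each $\phi_x$ is an MSD objective that is at most $\Delta$ on sets of size at most $2k$. In this case the algorithm may also query $\phi_{\tilde D}$ for a subsample $\tilde D$ of $D$.

The sensitivity assumption of [19] covers all $X\subseteq V$, so it implies ours. For decomposability we require each term to be an MSD objective, as it is in both applications in [19]. A bound of $\Delta$ on $\phi_x$ for sets of size $k$ implies a bound of $5\Delta$ for sets of size $2k$, by averaging over $k$-subsets (for $k\ge3$).

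**Conventions.** Let $\mathrm{OPT}$ be an optimal base and $\phi^*=\phi(\mathrm{OPT})$. Throughout, $\varepsilon\in(0,1]$, $\gamma\in(0,1/2)$ and $k\ge3$. For $k\le2$, the exponential mechanism over all bases meets our error bounds with $O(n^2)$ calls. Set
$$h=\gamma/c_0,\qquad T=\lceil h^{-1}\ln(1/h)\rceil,$$
where $c_0\ge100$ is a sufficiently large absolute constant.

For $3\le k<h^{-2}$ we use DP-SLS with basic composition [19, Theorem 7.1]. It is $\varepsilon$-DP and has ratio $1/2-\gamma$. Its error is $O(\Delta\varepsilon^{-1}\gamma^{-1}k\log k\,(k\log n+\log\gamma^{-1}))$, and it makes $O(\gamma^{-1}nk\log k)$ calls. In this range these bounds are $O_\gamma(\Delta\log n/\varepsilon)$ and $O_\gamma(n)$, which suffices for Theorems 6.1 and 7.1.

From now on, therefore, $k\ge h^{-2}$. This gives $n\ge10^4$, $T\le n$ and $ke^{-hk/3}\le h^2$.

## 5 Local Search by Deleting and Refilling

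Algorithm 1 is the common framework. It calls a *phase rule*, which we specify in later sections.

> **Algorithm 1** (parameters $\tau,H>0$)
>
> Start from a fixed base $S$. Perform the following *pass* $T$ times, then output $S$.
>
> 1. Set $\theta_0=\max\{\tau,\ m+\tau+\mathrm{Lap}(\tau/H)\}$, where $m=\max_u\phi(u\mid S)$.
> 2. Put each element of $S$ into $Q$ independently with probability $h$. If $|Q|>2hk$, end the pass with $S$ unchanged.
> 3. Set $W=\emptyset$ and declare all elements of $V\setminus S$ *alive*.
> 4. Run one *phase* for each $\theta=\theta_0(1+h)^{-i}$, $i=0,1,\dots$, with $\theta\ge\max\{\tau,h\theta_0/k\}$. In a phase, the rule *offers* alive elements one at a time. An offered element $u$ stops being alive. It is *accepted* into $W$ if $(S\setminus Q)\cup W+u\in\mathcal I$.
> 5. Extend $(S\setminus Q)\cup W$ to a base by scanning $Q$ in a fixed order. This base is the new $S$.

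A pass has at most $1+2h^{-1}\ln(k/h)\le n$ phases.

The *gain* of $u$ is the current value of $\phi(u\mid S\cup W)$. Note that the deleted elements remain in the conditioning set. An element $u\notin S\cup W$ is *addable* if $(S\setminus Q)\cup W+u\in\mathcal I$. An element that stops being addable never becomes addable again in the pass, so every addable element is alive. An accepted element is *poor* if its gain at acceptance is below $(1-h)\theta$.

A rule is *blind* if it learns about $Q$ only from which of its offers are accepted.

**Definition 5.1.** A blind rule is *accurate*, with failure probability $\beta\le n^{-3}$, if the following holds. Suppose $|Q|\le2hk$ and every alive element has gain at most $2\theta$ when a phase starts. Then, conditionally on $Q$ and the past:

- **(A1)** With probability at least $1-\beta$, every element alive at the end of the phase has gain at most $(1+8h)\theta$.
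- **(A2)** In this phase, $\mathbb E[\#\text{poor}]\le3h\,\mathbb E[\#\text{accepted}]+h^2k(\tau/\theta)^2+n^{-2}$.

**Theorem 5.2.** *With an accurate rule and $H\ge2\ln(1/h)$, Algorithm 1 outputs a base of expected value at least $(1/2-O(h))\phi^*-O(k\tau)$.*

Fix a pass and its starting base $S$. Let $\mathcal E$ be the event $|Q|\le2hk$. For $u\in W$, let $a(u)$ be its gain at acceptance. Define
$$\mu=\min_{z\in V}d(z,S),\qquad R=\phi^*-f(S),\qquad\Gamma=\sum_{u\in W}a(u)+\mu(|Q|-|W|).$$
Note that $|W|\le|Q|$, that $a(u)\ge d(u,S)\ge\mu$, and that $f(S\cup W)\le f(S)+\Gamma$. The term with $\mu$ credits the elements restored in step 5. It compensates for the elements of $\mathrm{OPT}\cap S$, which are never offered.

**Lemma 5.3.**

*(a) For all $u,v$, we have $d(u,v)\le(d(u,S)+d(v,S))/k$.*

*(b) We have $\mu\le\phi^*$, and $\phi(u\mid S)\le3\phi^*$ for all $u$.*

*(c) For every set $W$,*
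$$\sum_{o\in\mathrm{OPT}\setminus S}\big(f(o\mid S\cup W)+d(o,S)\big)+\mu|\mathrm{OPT}\cap S|\ge\phi^*-f(S\cup W).$$

*(d) Let $C\supseteq S$ and $A\subseteq V\setminus C$, with $\phi(u\mid C)\le2\theta$ for all $u\in A$. Then for $u\in A$, the function $X\mapsto\phi(u\mid C\cup X)-4\theta|X|/k$ is non-increasing on subsets of $A-u$.*

The proof is in Appendix A. The next lemma says that a blind rule collects an $h$ fraction of the rank it offers.

**Lemma 5.4.** *Fix $\theta_0$ and run a blind rule for a fixed number of phases, whether or not $\mathcal E$ holds. If $P$ is the set of offered elements, then $\mathbb E|W|\ge h\,\mathbb E[\operatorname{rank}(P)]$.*

*Proof.* We reveal $Q$ only as needed. Let $U\subseteq S$ be the set of unrevealed elements, and let $K=W\cup(S\setminus(U\cup Q))$. We maintain that $K\cup U$ is a base. Initially $K=\emptyset$ and $U=S$.

When $u$ is offered, repeat the following while $K$ does not span $u$. The circuit of $u$ in $K\cup U$ contains some $v\in U$. Reveal $v$ and remove it from $U$. If $v\in Q$, put $u$ into $K$. Otherwise put $v$ into $K$. In both cases $K\cup U$ remains a base.

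If $u$ enters $K$, then $(S\setminus Q)\cup W+u\subseteq K\cup U$, so $u$ is accepted. Otherwise $u$ is spanned by $K\subseteq(S\setminus Q)\cup W$, so it is rejected. Thus the revealed coins determine all answers.

By blindness, each newly revealed element lies in $Q$ with conditional probability $h$. Every revelation adds one element to $K$, and it adds one to $W$ exactly when the revealed element lies in $Q$. Hence $\mathbb E|W|=h\,\mathbb E|K|$. Finally, $K$ spans $P$. ∎

**Lemma 5.5.** *Suppose that, however $W$ is produced, every pass satisfies*
$$\mathbb E[\Gamma\mathbf 1_{\mathcal E}]\ge hR-O(h^2\phi^*+hk\tau)\tag{1}$$
*conditionally on its starting base. Then the conclusion of Theorem 5.2 holds.*

This lemma is also proved in Appendix A.

*Proof of Theorem 5.2.* We prove (1). Put $\Theta=3\phi^*+2\tau$. With probability at least $1-e^{-H}\ge1-h^2$, we have $m\le\theta_0\le\Theta$. Since $\Gamma\ge0$, it suffices to prove (1) for each such $\theta_0$. For the analysis, run the phases even when $\mathcal E$ fails.

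Let $\theta(u)$ be the threshold at which $u$ is offered, or $0$ if it is never offered. Set
$$G=\mu|Q|+\sum_{u\in W}(\theta(u)-\mu)_+ .$$
Then $\sum_{u\in W}\theta(u)\le G\le k\Theta$. Apply Lemma 5.4 to the phases with threshold above $t$, use $\operatorname{rank}(P)\ge|P\cap\mathrm{OPT}|$, and integrate over $t>\mu$. Since $\mathbb E|Q|=hk$, we get
$$\mathbb EG\ge h\,\mathbb E\sum_{o\in\mathrm{OPT}}\max\{\theta(o),\mu\}.\tag{2}$$

Let $\mathcal G$ be the event that $\mathcal E$ holds and the conclusion of (A1) holds in every phase. As $(1+8h)(1+h)\le1+10h\le2$, success in one phase supplies the hypothesis of the next. A Chernoff bound and a union bound give
$$\Pr[\neg\mathcal G]\le e^{-hk/3}+n\beta\le2h^2/k.$$
Write $\bar\Gamma=\mathbb E[\Gamma\mathbf 1_{\mathcal G}]$.

Let $\Pi$ be the sum of $\theta(u)$ over the poor elements. Since $a(u)\ge\mu$ for all $u\in W$, we have $\Gamma\ge(1-h)G-\Pi$. Multiply (A2) by $\theta$ and sum over the phases, using $\sum_\theta\tau/\theta\le2/h$. This gives
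$$\mathbb E[\Pi\mathbf 1_{\mathcal G}]\le3h\,\mathbb EG+2hk\tau+h^2\Theta.$$
Also $\mathbb E[G\mathbf 1_{\neg\mathcal G}]\le2h^2\Theta$. Therefore
$$\bar\Gamma\ge(1-4h)\,\mathbb EG-3h^2\Theta-2hk\tau.\tag{3}$$

Let $\theta_{\rm last}$ be the last threshold, so that $k\theta_{\rm last}\le2k\tau+2h\Theta$. On $\mathcal G$, each $o\in\mathrm{OPT}\setminus S$ has gain at most $(1+10h)(\theta(o)+\theta_{\rm last})$ at some time when it is alive. This time is the start of the phase that offers it, or the end of the last phase. While $o$ is alive, its gain is at least $f(o\mid S\cup W)+d(o,S)$ for the final $W$. By Lemma 5.3(c), on $\mathcal G$,
$$\sum_{o\in\mathrm{OPT}}\max\{\theta(o),\mu\}\ge(1-10h)R-\Gamma-k\theta_{\rm last}.$$
With (2), this gives $\mathbb EG\ge h\big[(1-11h)R-\bar\Gamma-2k\tau-2h\Theta\big]$. Substituting into (3) yields
$$(1+h)\bar\Gamma\ge hR-O(h^2\phi^*+hk\tau),$$
which implies (1). ∎

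## 6 Optimal Error for Decomposable Objectives

**Theorem 6.1.** *For $\Delta$-decomposable objectives there is an $\varepsilon$-DP algorithm that outputs a base $S$ with*
$$\mathbb E\,\phi_D(S)\ge\Big(\frac12-\gamma\Big)\phi_D(\mathrm{OPT})-O_\gamma\Big(\frac{\Delta k\log(en/k)}{\varepsilon}\Big).$$
*It makes $O_\gamma(n\log k)$ oracle calls. For a cardinality constraint, $O_\gamma(n)$ calls suffice.*

The algorithm keeps each record with probability $\pi=1-e^{-\varepsilon/2}\ge\varepsilon/3$. It then runs Algorithm 1 on the sample $\tilde D$. Throughout this section, $\eta=1/(3T\Delta)$.

### 6.1 Matroid Constraints

Set $H=\ln(n/(h^2k))$ and $\tau=H/(h\eta)$. In each phase, scan the alive elements in a fixed order, and offer $u$ with probability
$$\min\big\{1,\ \exp\big(\eta(\phi(u\mid S\cup W)-\theta)\big)\big\}.$$
This rule is blind. It uses $O(n)$ calls per phase, and so $O_\gamma(n\log k)$ calls in total.

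*Proof of Theorem 6.1 for matroids.* We first check accuracy. An element that stays alive had gain below $\theta$ when it was scanned. By Lemma 5.3(d), its gain then rises by at most $(4\theta/k)\cdot2hk=8h\theta$ during the phase. So (A1) holds with $\beta=0$.

An element with gain below $(1-h)\theta$ is offered with probability at most $e^{-H\theta/\tau}\le e^{-H}(\tau/\theta)^2$, because $H\ge2$ and $\theta\ge\tau$. Summing over the $n$ elements gives (A2).

For privacy, consider the transcript consisting of each $\theta_0$, each $Q$, and the accepted elements with their phases. It determines the output. Offers of non-addable elements do not affect it, so its likelihood involves only the tests of addable elements.

Add a record $x$ to the input of Algorithm 1. In each pass:

- The likelihood of $\theta_0$ grows by a factor of at most $e^{\Delta H/\tau}\le e^{\eta\Delta}$.
- No gain decreases, so no failed test becomes more likely.
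- The accepted elements $u_1,u_2,\dots$ contribute a factor of at most $\exp\big(\eta\sum_i\phi_x(u_i\mid S\cup\{u_1,\dots,u_{i-1}\})\big)\le e^{\eta\Delta}$.

Over all passes the ratio is at most $e^{2T\eta\Delta}<2$. Theorem 3.1 gives $\varepsilon$-DP.

For utility, Theorem 5.2 and the identity $\mathbb E\phi_{\tilde D}(\mathrm{OPT})=\pi\phi_D(\mathrm{OPT})$ give
$$\mathbb E\phi_{\tilde D}(S)\ge(1/2-O(h))\,\pi\phi_D(\mathrm{OPT})-O(k\tau).$$
For a fixed base $B$, independence and convexity give
$$\mathbb E\exp(h\phi_{\tilde D}(B)/\Delta)\le\exp\big(\pi(e^h-1)\phi_D(B)/\Delta\big).$$
Sum over the at most $(en/k)^k$ bases and apply Jensen's inequality:
$$\mathbb E\max_B\big[h\phi_{\tilde D}(B)-\pi(e^h-1)\phi_D(B)\big]\le\Delta k\ln(en/k).$$
Taking $B=S$, we conclude that
$$\mathbb E\phi_D(S)\ge(1/2-O(h))\phi_D(\mathrm{OPT})-O\Big(\frac{k\tau}{\pi}\Big)-\frac{\Delta k\ln(en/k)}{\pi h}.$$
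Since $\tau=O_\gamma(\Delta\log(en/k))$, this is the stated bound. ∎

### 6.2 Cardinality Constraints

Let $s=\lceil(n/k)\ln(1/h)\rceil$ and $\tau=(\ln s)/\eta$. Omit step 1 of Algorithm 1, and replace step 4 by $|Q|$ sampled greedy steps. Each step draws $s$ independent uniform elements of $V$. It selects one draw $u$ with probability proportional to $e^{\eta\phi(u\mid S\cup W)}$, and adds $u$ to $W$ unless $u\in S\cup W$. The total number of calls is $O(Thks)=O_\gamma(n)$.

*Proof of Theorem 6.1 for cardinality constraints.* Adding a record can only increase each normalizing sum, and the numerators telescope as above. So the likelihood ratio is at most $e^{T\eta\Delta}<2$, and Theorem 3.1 applies.

Here $\Gamma$ is the sum over all steps of $\max\{\text{selected gain},\mu\}$. The draws of a step hit $\mathrm{OPT}$ with probability at least $1-h$, and the first hit is uniform in $\mathrm{OPT}$. So a step contributes, in conditional expectation, at least
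$$\frac{1-h}{k}\sum_{o\in\mathrm{OPT}}\max\{\phi(o\mid S\cup W),\mu\}-\tau.$$
By Lemma 5.3(c) and $\sum_{o\in W}d(o,S)\le\Gamma$, the sum is at least $R-2\Gamma$. For $|Q|\le2hk$ we obtain
$$(1+4h)\,\mathbb E[\Gamma\mid Q]\ge|Q|\big((1-h)R/k-\tau\big).$$
Since $hk-h^2\le\mathbb E[|Q|\mathbf 1_{\mathcal E}]\le hk$, inequality (1) follows. Apply Lemma 5.5, and pass from $\tilde D$ to $D$ as in Section 6.1. ∎

## 7 Near-Optimal Error without Decomposability

**Theorem 7.1.** *Let $2^{-n}\le\delta\le1/2$. For $\Delta$-sensitive objectives and any matroid, there is an $(\varepsilon,\delta)$-DP algorithm that outputs a base $S$ with*
$$\mathbb E\,\phi_D(S)\ge\Big(\frac12-\gamma\Big)\phi_D(\mathrm{OPT})-O_\gamma\Big(\frac{\Delta k\log n}{\varepsilon}\sqrt{\log\frac n\delta\,\log\frac1\delta}\Big).$$
*Its expected number of oracle calls is*
$$O_\gamma\Big(n\log k\cdot\frac{\log n}{\log(en/k)}\Big).$$
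*This is always $O_\gamma(n\log^2k)$, and it is $O_\gamma(n\log k)$ when $k\le n^{1-\Omega(1)}$.*

### 7.1 The Smoothed Rule

Set
$$H=\ln(n^6/\delta),\qquad p=\lceil3h^{-1}\ln(2Hn^4/h)\rceil,\qquad z_j=n^{-4}(1+h)^{j-1}.$$
Let $N$ be the least index with $z_N(3/4)^p\ge H$. Then $p=O(h^{-1}\log n)$ and $N=O(h^{-2}\log n)$. Finally, set
$$\ell=\ln(8/\delta),\qquad\nu=TN/h+\ell,\qquad\tau=\frac\Delta\varepsilon\big(46p\sqrt{\ell\nu}+4TH\big).\tag{4}$$

Consider a phase with threshold $\theta$, and let $C$ be the set $S\cup W$ at its start. Let $y(u,X)$ be the value
$$\frac{\phi(u\mid C\cup X)-4\theta|X|/k+2\theta}{4\theta},\quad\text{clipped to }[1/4,1].$$

The phase has $N$ *rounds*, each of unit duration. Let $A_j(t)$ be the set accepted during round $j$ up to time $t$. Let $X_j=A_1(1)\cup\dots\cup A_j(1)$, with $X_0=X_{-1}=\emptyset$.

For $j\ge1$, a *probe* $Y_j$ is drawn by choosing $t$ uniformly in $[1/2,1]$ and adding a uniformly random subset of $A_j(t)$ to $X_{j-1}$. We put $Y_0=\emptyset$.

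> **Algorithm 2** (one phase of the smoothed rule)
>
> For $j=1,\dots,N$:
>
> 1. For each alive $u$, let $y_j(u)=\mathbb E\,y(u,Y_{j-1})$, where the expectation is over the probe only. Let $r_j(u)=z_j\,y_j(u)^p$.
> 2. Give each alive $u$ an independent exponential clock of rate $r_j(u)$. Offer $u$ when its clock rings, if this happens by time $1$.

This rule is blind. Suppose $|Q|\le2hk$ and all alive elements start the phase with gain at most $2\theta$. By Lemma 5.3(d), no clipping occurs, and $y(u,\cdot)$ is non-increasing. Since $X_{j-2}\subseteq Y_{j-1}\subseteq X_{j-1}$, every $u$ alive at the start of round $j$ satisfies
$$y(u,X_{j-1})\le y_j(u)\le y(u,X_{j-2}),\qquad\text{and so}\quad r_j(u)\le(1+h)\,r_{j-1}(u)\ \text{ if }j\ge2.\tag{5}$$
The same statements hold with "addable" in place of "alive", in both the hypothesis and the conclusion.

**Lemma 7.2.**

*(a) The smoothed rule is accurate with $\beta=\delta n^{-5}$.*

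*(b) Suppose $|Q|\le2hk$ and all addable elements start a phase with gain at most $2\theta$. Then the accepted elements and their acceptance times can be sampled exactly, using $O(np/\ln(en/k))$ expected oracle calls.*

The proof is in Appendix B.

### 7.2 The Cost of One Round

The next lemma is the reason that the privacy loss does not grow with $k$. Its bound depends neither on the rates nor on the number of accepted elements.

**Lemma 7.3.** *Let $\mathcal F$ be a nonempty family of subsets of a finite set, closed under taking subsets. Write $\partial A=\{u\notin A:A+u\in\mathcal F\}$. Let $A(t)$ start at $\emptyset$ and jump from $A$ to $A+u$ at rate $r(u)>0$ for each $u\in\partial A$.*

*For $g:\mathcal F\to[-\Delta,\Delta]$, let $v(u,A)$ be the average of $g(u\mid X)$ over all $X\subseteq A$. Then*
$$I=\frac1{4\Delta^2}\int_{1/2}^1\sum_{u\in\partial A(t)}r(u)\,v(u,A(t))^2\,dt\qquad\text{satisfies}\qquad\mathbb E\,e^{I/4}\le\sqrt2 .$$

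*Proof.* Put $q=v^2/(4\Delta^2)$. For $A\in\mathcal F$, the numbers $v(u,A-u)/2$ with $u\in A$ are the degree-one Fourier coefficients of $g$ on the cube $2^A$. Bessel's inequality gives
$$\sum_{u\in A}q(u,A-u)\le1.\tag{6}$$
In particular, $q\le1$.

Let $P_t(A)=\Pr[A(t)=A]$ and $Z(A)=\sum_{u\in\partial A}r(u)$. Integrating over the arrival times gives
$$P_t(A)=\prod_{w\in A}r(w)\int_{[0,t]^A}\exp\Big(-\int_0^tZ(\{w:t_w\le s\})\,ds\Big)\,d\mathbf t .$$
The function $Z$ is non-increasing under inclusion. So omitting one element $u$ from every set inside the integral can only decrease the integrand. This yields
$$P_t(A)\ge t\,r(u)\,P_t(A-u)\qquad\text{for }u\in A.\tag{7}$$

Let $M_t$ be the product of $1+q(u,A)$ over the jumps $A\to A+u$ during $(1/2,t]$. Let $U_t(A)=\mathbb E[M_t\mathbf 1\{A(t)=A\}]$. Writing $q_u=q(u,A-u)$, the forward equations are
$$\dot P_t(A)=-Z(A)P_t(A)+\sum_{u\in A}r(u)P_t(A-u),$$
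$$\dot U_t(A)=-Z(A)U_t(A)+\sum_{u\in A}r(u)(1+q_u)U_t(A-u).$$
The difference $E_t=2tP_t-U_t$ vanishes at $t=1/2$ and satisfies
$$\dot E_t(A)=-Z(A)E_t(A)+\sum_{u\in A}r(u)(1+q_u)E_t(A-u)+2\Big[P_t(A)-\sum_{u\in A}q_u\,t\,r(u)P_t(A-u)\Big].$$
The bracket is non-negative by (6) and (7). Induction on $|A|$ shows that $E_t(A)\ge0$ for $t\ge1/2$. Summing over $A$ gives $\mathbb EM_1\le2$.

Now apply (J2) on $(1/2,1]$ with $\psi=-\ln(1+q)$. Since $q/(1+q)\ge q/2$, we get $\mathbb E[M_1^{-1}e^{I/2}]\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{I/4}\le\sqrt{\mathbb EM_1\cdot\mathbb E[M_1^{-1}e^{I/2}]}\le\sqrt2.\qquad∎$$

### 7.3 Privacy Analysis

The *transcript* now consists of each $\theta_0$, each $Q$, and the accepted elements with their phases, rounds and times. It determines the output. Given the transcript so far, each addable element $u$ is accepted at rate $r_j(u)$.

Call a transcript *regular* for $D$ if, at the start of every phase, every addable element has gain at most $3\theta/2$ under $\phi_D$. This holds if $\theta_0\ge m$ in every pass and (A1) never fails. By Lemma 7.2(a),
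$$\Pr_D[\text{not regular}]\le Te^{-H}+Tn\beta\le2\delta n^{-3}.\tag{8}$$

**Lemma 7.4.** *Algorithm 1 with the smoothed rule is $(\varepsilon,\delta/2)$-DP.*

*Proof.* Fix neighbors $D,D'$, and draw the transcript under $D$. Primes denote quantities computed from the same transcript using $\phi_{D'}$. Put $\xi_j(u)=\ln(r_j(u)/r'_j(u))$, which is bounded because of clipping.

Gains have sensitivity $2\Delta$. So the values $\theta_0$ contribute at most $2T\Delta H/\tau\le\varepsilon/2$ to the log-likelihood ratio. By (J3), the remainder is
$$\Lambda=\sum_{\text{accepted}}\xi-\int\sum_{u\text{ addable}}r\,(1-e^{-\xi})\,dt,$$
where the integral runs over all rounds of all phases and passes. We first bound
$$\mathcal V=\int\sum_{u\text{ addable}}r\,\xi^2\,dt.$$

Put $\rho=p\Delta/\tau$. Give a phase the weight $\omega=(\tau/\theta)^2\le1$. The weights in one pass sum to at most $1/(1-(1+h)^{-2})\le1/h$.

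Consider round $j$ of a phase, conditionally on the earlier transcript. The process $A_j(t)$ has the form in Lemma 7.3. Its rates are $r_j$, and its family consists of the sets $X\subseteq V\setminus(C\cup X_{j-1})$ with $(C\setminus Q)\cup X_{j-1}\cup X\in\mathcal I$. Take
$$g(X)=(\phi_D-\phi_{D'})(C\cup X_{j-1}\cup X).$$
These sets have size at most $2k$, so $|g|\le\Delta$. Let $v_j$ and $I_j$ be the corresponding quantities from the lemma.

By Jensen's inequality, $e^{\omega I_j/4}2^{-\omega/2}$ has conditional expectation at most $1$. Multiply over all rounds and apply Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\sum_{\text{all rounds}}\omega I_j\le(2\ln2)\,TN/h+4\ell.\tag{9}$$

Suppose the transcript is regular. Since $\theta\ge\tau\ge4\Delta$, addable elements start each phase with gain at most $2\theta$ under both datasets. So neither dataset causes clipping for them. As $y_j,y'_j\ge1/4$,
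$$|\xi_j(u)|\le4p\,|y_j(u)-y'_j(u)|\le2p\Delta/\theta\le2\rho.$$
Thus the first round of a phase contributes at most $4nz_1\rho^2\omega\le\rho^2\omega$ to $\mathcal V$.

If $u$ is addable at the start of round $j+1$, it was addable throughout round $j$. The definition of the probe gives
$$\xi_{j+1}(u)^2\le\frac{p^2}{\theta^2}\Big(2\int_{1/2}^1v_j(u,A_j(t))\,dt\Big)^2\le\frac{2p^2}{\theta^2}\int_{1/2}^1v_j(u,A_j(t))^2\,dt.$$
By (5), $r_{j+1}(u)\le2r_j(u)$. So round $j+1$ contributes at most $16\rho^2\omega I_j$. Hence regularity and (9) imply
$$\mathcal V\le\rho^2\big(T/h+23TN/h+64\ell\big)\le64\rho^2\nu.$$

Now let $\alpha=4\ell/\varepsilon\ge1$. Apply (J2) with $\psi=\alpha\xi$, and then Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\alpha\Lambda\le\ell+\int\sum_{u\text{ addable}}r\big[e^{\alpha\xi}-1-\alpha(1-e^{-\xi})\big]\,dt.\tag{10}$$
By (4), $\rho\le\varepsilon/(46\sqrt{\ell\nu})$. On a regular transcript we therefore have $|\alpha\xi|\le1$, and the bracket is at most $2\alpha^2\xi^2$. When regularity, (9) and (10) all hold,
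$$\Lambda\le\frac\ell\alpha+128\alpha\rho^2\nu\le\frac\varepsilon4+\frac{512}{46^2}\,\varepsilon\le\frac\varepsilon2.$$
The total failure probability is at most $2e^{-\ell}+2\delta n^{-3}\le\delta/2$. ∎

*Proof of Theorem 7.1.* At the start of each phase, use $O(n)$ calls to check that all addable elements have gain at most $2\theta$. If the check fails, halt and output $S$. Otherwise simulate the phase using Lemma 7.2(b).

By (8), on every dataset the output is within total variation distance $2\delta n^{-3}$ of the output analyzed in Lemma 7.4. Since $\delta/2+(1+e^\varepsilon)\cdot2\delta n^{-3}\le\delta$, the algorithm is $(\varepsilon,\delta)$-DP.

Halting costs at most $h\phi^*$ in expected value. Theorem 5.2 and Lemma 7.2(a) therefore give ratio $1/2-\gamma$ with error $O(k\tau)$. We have $p=O_\gamma(\log n)$, $\nu=O_\gamma(\log(n/\delta))$ and $H=O(\log(n/\delta))$. Substituting these into (4) gives the stated error.

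There are $O_\gamma(\log k)$ phases in total, so Lemma 7.2(b) gives the stated number of calls. Finally, $\ln n\le(1+\ln k)\ln(en/k)$. ∎

## 8 Conclusion and Limitations

At any fixed ratio $1/2-\gamma$ with $\gamma\le1/4$, the additive error of private MSD over matroids is now determined up to logarithmic factors. For decomposable objectives under pure privacy, it is determined up to a constant factor once $n/k$ is large enough. Nearly linearly many oracle calls suffice in both cases.

Our dependence on $1/\gamma$ is a larger polynomial than in [19], and we do not recover the exact ratio $1/2$ of their greedy algorithm for cardinality constraints. For fixed $\gamma$, the error in Theorem 7.1 improves on DP-SLS once $k\log k$ exceeds $\log(n/\delta)$ by a constant factor. That theorem also requires $\delta>0$. We have not optimized constants or run experiments.

## Appendix A. Omitted Proofs from Section 5

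*Proof of Lemma 5.3.* (a) Average $d(u,v)\le d(u,w)+d(w,v)$ over $w\in S$.

(b) Any $z\in S$ has $d(z,S)\le d(S)\le\phi^*$. For $u\notin S$, choose $v\in S$ such that $S-v+u$ is a base, and choose $w\in S-v$. Then
$$\phi(u\mid S)\le\phi(u\mid S-v)+d(u,w)+d(w,v)\le3\phi^*.$$

(c) As in [17], summing triangle inequalities gives $d(X)\le|X|\,d(z,X)$ for all $X$ and $z$. Let $O_1=\mathrm{OPT}\setminus S$ and $O_2=\mathrm{OPT}\cap S$.

Averaging over the $|O_1|$ elements $z\in S\setminus\mathrm{OPT}$ gives $d(O_1)\le d(O_1,S\setminus\mathrm{OPT})$. Taking $z$ to attain $\mu$ gives $d(O_2)\le\mu|O_2|$. Hence
$$d(\mathrm{OPT})=d(O_1)+d(O_1,O_2)+d(O_2)\le d(O_1,S)+\mu|O_2|.$$
Monotonicity and submodularity give $\sum_{o\in O_1}f(o\mid S\cup W)\ge f(\mathrm{OPT})-f(S\cup W)$. Combine the two inequalities.

(d) For $u\in A$ we have $d(u,S)\le\phi(u\mid C)\le2\theta$. By (a), all distances within $A$ are at most $4\theta/k$. Adding $v$ to $X$ increases $\phi(u\mid C\cup X)$ by at most $d(u,v)$. ∎

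*Proof of Lemma 5.5.* Suppose $\mathcal E$ holds. Build the new base $S'$ from $S\setminus Q$ by adding $W$ in order of acceptance, and then the elements restored in step 5. An accepted element $u$ adds at least $a(u)-d(u,Q)$. A restored element $u$ adds at least $d(u,S)-d(u,Q)$.

By Lemma 5.3(a), $d(u,Q)\le2h\,d(u,S)+d(Q,S)/k$. Summing over the $|Q|\le2hk$ added elements gives
$$\phi(S')\ge\phi(S\setminus Q)+(1-2h)\Gamma\mathbf 1_{\mathcal E}-2h\,d(Q,S).$$
This inequality also holds when $\mathcal E$ fails, since then $S'=S$.

Submodularity gives $\mathbb Ef(S\setminus Q)\ge(1-h)f(S)$. Also $\mathbb Ed(S\setminus Q)\ge(1-2h)d(S)$ and $\mathbb Ed(Q,S)=2h\,d(S)$. With (1), we obtain
$$\mathbb E\phi(S')\ge(1-2h)\phi(S)+h\phi^*-O(h^2\phi^*+hk\tau).$$
Iterate this $T$ times and use $(1-2h)^T\le h^2$. ∎

## Appendix B. Omitted Proofs from Section 7

*Proof of Lemma 7.2(a).* For (A1), suppose $u$ is alive at the end of the phase with gain above $(1+8h)\theta$. Then $y(u,X_N)>3/4$, so $y_N(u)>3/4$ and $r_N(u)\ge H$. A clock of such a rate fails to ring with probability at most $e^{-H}$. A union bound gives $\beta=ne^{-H}=\delta n^{-5}$.

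For (A2), let $\sigma_u$ be the integral of the rate of $u$ over the times in the phase when it is addable. Let $\sigma'_u$ be the part of this integral during which its gain is below $(1-h)\theta$. By (J1),
$$\mathbb E\sum_u\sigma_u=\mathbb E[\#\text{accepted}],\qquad\mathbb E\sum_u\sigma'_u=\mathbb E[\#\text{poor}].$$

Suppose $\sigma'_u>0$, and let $j$ be the first round that contributes to it. Then $u$ is addable throughout all earlier rounds. By (5),
$$\sigma_u\ge y_j(u)^p\sum_{i<j}z_i\ge\frac{r_j(u)-z_1}{h}.$$
So rounds $j$ and $j+1$ contribute at most $3r_j(u)\le3h\sigma_u+3n^{-4}$ to $\sigma'_u$.

In any round $i\ge j+2$ in which $u$ is still addable, $y_i(u)\le y(u,X_j)\le(3-h)/4$. By the choice of $N$ and $p$, these rounds contribute at most
$$(3/4)^pe^{-hp/3}\sum_{i\le N}z_i\le\frac{2H}{h}\,e^{-hp/3}\le n^{-4}.$$
Thus $\sigma'_u\le3h\sigma_u+4n^{-4}$ on every sample path. Summing over $u$ proves (A2). ∎

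*Proof of Lemma 7.2(b).* Only addable elements need to be simulated. For each one, store a number $b(u)$, initially $1$, with the invariant $b(u)\ge y(u,X_{j-2})$ in round $j$. During round $j$, *examine* $u$ at rate $z_jb(u)^p$, as follows.

1. If $u$ is no longer addable, discard it.
2. Compute $b'=y(u,X_{j-2})$. Go on to step 3 with probability $(b'/b(u))^p$. In either case, set $b(u)=b'$.
3. Draw $p$ independent copies $Y^{(1)},\dots,Y^{(p)}$ of the probe $Y_{j-1}$. Accept $u$ with probability $\prod_i\big(y(u,Y^{(i)})/b'\big)$.

Since $y(u,\cdot)$ is non-increasing, these are valid probabilities and the invariant is preserved. Whatever the stored numbers are, an addable $u$ is accepted at rate
$$z_jb(u)^p\cdot\big(b'/b(u)\big)^p\cdot\big(y_j(u)/b'\big)^p=r_j(u).$$
So the simulation is exact.

In round $j\ge2$, element $u$ reaches step 3 at rate $z_jy(u,X_{j-2})^p\le2r_{j-1}(u)$, and only if it was addable throughout round $j-1$. By (J1), the expected number of executions of step 3 is at most
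$$nz_1+2\,\mathbb E[\#\text{accepted}]\le1+2k.$$
Each execution costs $O(p)$ calls.

Steps 1 and 2 cost $O(1)$ calls per examination. The examinations are of three kinds:

- Those that discard an element. There are at most $n$.
- Those that go on to step 3 with probability at least $k/(en)$. Their expected number is at most $(en/k)(1+2k)=O(n)$.
- All others. Each divides $b(u)^p\in[4^{-p},1]$ by more than $en/k$, so there are at most $p\ln4/\ln(en/k)$ per element.

Since $k\ln(en/k)\le n$ and $p\ge\ln(en/k)$, the expected total is $O(np/\ln(en/k))$. ∎

## Appendix C. The Lower Bound at a Constant Ratio

We repeat the packing argument of [12], allowing a multiplicative loss. Take the cardinality constraint $k$, with $n/k$ above a large absolute constant. Records are items $x\in V$, and $\phi_x(S)=\Delta\mathbf 1\{x\in S\}$. Let $r=\lfloor\ln(n/k)/(16\varepsilon)\rfloor$. For a $k$-set $B$, let $D_B$ contain $r$ copies of each item of $B$. Its optimum is $\Delta rk$.

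For a fixed feasible $S$ and a uniformly random $B$,
$$\Pr[|S\cap B|\ge k/8]\le2^k(k/n)^{k/8}.$$
Any two of these datasets differ in at most $rk$ records. Compare each $D_B$ with one fixed dataset of this form. By group privacy, an $\varepsilon$-DP algorithm run on a random $D_B$ achieves $|S\cap B|\ge k/8$ with probability at most
$$e^{\varepsilon rk}\,2^k(k/n)^{k/8}\le\big(2(k/n)^{1/16}\big)^k\le1/16.$$
So for some $B$ its expected value is at most $\frac3{16}\Delta rk$. Any guarantee with ratio at least $1/4$ therefore has additive error at least $\Delta rk/16=\Omega(\Delta k\log(n/k)/\varepsilon)$.
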